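# Private Continual Counting at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

*How accurate can a private running count be, if it may fail only with probability δ?* For streams of length $T$ and very small $\delta$, the Binary Mechanism has error $\Theta(\frac1\epsilon\log T\cdot\log\frac1\delta)$. We construct an $\epsilon$-differentially private counter with error $\frac1\epsilon\big(\ln\frac1\delta+O(\log^2T+\log T\sqrt{\log(1/\delta)})\big)$. The first term, constant included, is the error of releasing a single count with Laplace noise. The counter can run on unbounded streams. We also prove matching lower bounds for arbitrary mechanisms. Together, these results determine the order of the optimal error at every confidence level. Unless $\delta$ is nearly exponentially small in $\epsilon T$, they also determine the order of its excess over $\frac1\epsilon\ln\frac1\delta$.

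Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]

General Terms: Privacy, Algorithms, Theory

Additional Key Words and Phrases: Differential privacy, continual counting, tail bounds, lower bounds

## 1. INTRODUCTION

Running counts of purchases, votes or infections are published as the data arrive, and decisions are made from them. Privacy forces such counts to be noisy. A user of the counts therefore needs an error bound $\lambda$, together with a probability $\delta$ that the bound is violated. When many counters are monitored at once, or a false alarm is costly, $\delta$ must be very small.

Chan, Shi and Song [2011] gave an unbounded $\epsilon$-differentially private counter whose error at time $t$ is $O(\frac1\epsilon(\log t)^{1.5}\log\frac1\delta)$ with probability $1-\delta$. The Binary Mechanism underlying their construction is now known to have optimal expected maximum error and mean squared error, up to constant factors [Bairaktari et al. 2026; Harrison and Leeman 2026].

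These results leave a question about the original guarantee: *must the cost of time be multiplied by the cost of confidence?* We show that the two costs can be added instead, and we find the optimal trade-off.

Throughout, privacy is pure, $0<\epsilon\le1$, and $0<\delta\le\frac13$ is a failure probability. We write $\log$ for the base 2 logarithm, and

$$u:=\ln\tfrac1\delta,\qquad \ell(t):=\log(2+\epsilon t).$$

All implied constants are absolute, and we make no attempt to optimize them.

### 1.1. Contributions

*The optimal error.* Let $\lambda^*$ be the infimum of those $\lambda$ for which some $\epsilon$-differentially private counter, on every stream and at each $t\le T$, has error at most $\lambda$ with probability at least $1-\delta$. Define $\lambda^*_\infty$ in the same way, with the error bound required at all $t\le T$ simultaneously.

THEOREM 1.1 (MAIN THEOREM). *Let $\epsilon T$ exceed a sufficiently large constant, and let $\ell:=\ell(T)$. If $u\le(\epsilon T)^{0.9}$, then*

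$$\epsilon\lambda^*=u+\Theta\Big(\ell^{1.5}\sqrt{\min\{u,\ell\}}+\ell\sqrt u\Big),\qquad \epsilon\lambda^*_\infty=u+\Theta\big(\ell^2+\ell\sqrt u\big).$$

*For larger $u$, both $\lambda^*$ and $\lambda_\infty^*$ are $\Theta(\min\{T,u/\epsilon\})$. The lower bounds hold even for mechanisms that see the whole stream in advance.*

Table I shows the three main regimes. The Binary Mechanism is optimal for $u=O(\ell)$. Beyond that point we improve on it, by a factor of order $\ell$ once $u\ge\ell^2$.

Table I. Error at a single time step, multiplied by $\epsilon$.

| Confidence | Binary Mechanism of depth $\Theta(\ell)$ | Optimum (this paper) |
|---|---|---|
| $u\le\ell$ | $O(\ell^{1.5}\sqrt u)$ | $\Theta(\ell^{1.5}\sqrt u)$ |
| $\ell\le u\le\ell^2$ | $\Theta(\ell u)$ | $\Theta(\ell^2)$ |
| $\ell^2\le u\le(\epsilon T)^{0.9}$ | $\Theta(\ell u)$ | $u+\Theta(\ell\sqrt u)$ |

*An unbounded counter.* For each $0<\eta\le1$, we give one mechanism that knows neither $T$ nor $\delta$. With probability $1-\delta$, its error is at most $\frac1\epsilon\big((1+\eta)u+O(\ell(t)^2/\eta)\big)$ at all times $t$ (Section 4). With high probability it uses $O(\ell(t))$ words of memory at time $t$. It can be made consistent with the same all-times bound.

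*Typical error versus extreme confidence.* The factor $1/\eta$ is necessary. A counter with error $(1+\eta)u/\epsilon$ at very high confidence must have typical maximum error $\Omega(\ell^2/(\eta\epsilon))$ (Corollary 5.7).

### 1.2. Related Work

*Most closely related work.* Tree-based counters are due to Chan et al. [2011] and Dwork et al. [2010]. The sharper form of the concentration bound in [Chan et al. 2011, Corollary 2.9] gives error $O((\ell^{1.5}\sqrt u+\ell u)/\epsilon)$ for a tree of depth $\ell$. The term $\ell u$ is inherent in that mechanism, since its error is a Laplace variable of scale $\ell/\epsilon$ plus independent symmetric noise. Later work improves the constants in the squared error [Andersson et al. 2025; Arkhipov and Kalinin 2026].

*Lower bounds.* The packing argument of Dwork et al. [2010] gives maximum error $\Omega((\ell+u)/\epsilon)$. Bairaktari et al. [2026] and Harrison and Leeman [2026] prove that the expected maximum error is $\Omega(\ell^2/\epsilon)$. The latter also prove that the mean squared error is $\Omega(\ell^3/\epsilon^2)$. These bounds correspond to the two ends of the first row of Table I. Both proofs use decoders related to that of Ghazi et al. [2023].

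Section 5 builds on the framework of Harrison and Leeman: random streams of repeated bits, comparisons between non-adjacent children in a 4-ary tree, and a telescoping potential. We add an exponential potential, which detects intermediate tail probabilities. We also decode many changes at once, which yields the term $\ell\sqrt u$ without losing the coefficient of $u$.

*Noise with light tails.* Noise drawn from a ball of random radius appears in the $K$-norm mechanism [Hardt and Talwar 2010] and its $\ell_\infty$ instance [Steinke and Ullman 2016]. Jiang et al. [2024] reweight a noise distribution towards a preferred region. Private selection [Liu and Talwar 2019] amplifies confidence offline at an additive cost, while losing a constant factor in $\epsilon$. Our counter combines the random radius with tree noise. It takes its doubling epochs from Chan et al. [2011], and groups items into blocks as in [Harrison and Leeman 2026].

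## 2. PRELIMINARIES

### 2.1. Counting Mechanisms and Differential Privacy

For a stream $\sigma$ of bits, let $c_\sigma(t):=\sum_{i\le t}\sigma(i)$. A counting mechanism $\mathcal M$ outputs at time $t$ a random estimate $\mathcal M(\sigma)(t)$ computed from the first $t$ bits. Its *error* is $\mathcal M(\sigma)(t)-c_\sigma(t)$. It is *unbounded* if it runs on infinite streams. We write $[n]:=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_{\ge s}$ for the indicator vector of the coordinates $i\ge s$.

*Definition 2.1 (Utility).* A mechanism is $(\lambda,\delta)$-useful at time $t$ if, on every stream, its absolute error at time $t$ exceeds $\lambda$ with probability at most $\delta$.

*Definition 2.2 (Differential Privacy).* A mechanism is $\epsilon$-differentially private if changing one bit of the stream multiplies the probability of any measurable set of output sequences by at most $e^\epsilon$.

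Changing $k$ bits then costs a factor of at most $e^{\epsilon k}$ (group privacy). We also use the standard facts that privacy parameters add over independent runs and are preserved by post-processing.

### 2.2. Tools

FACT 1 ([Hoeffding 1963]). *A sum of $n$ independent $\{0,1\}$ variables falls at least $\gamma n$ below its mean with probability at most $e^{-2\gamma^2n}$.*

Let $\mathsf{Geom}(a)$ be the distribution on $\mathbb Z$ with mass $g_a(x)\propto e^{-a|x|}$.

LEMMA 2.3 (CONCENTRATION). *Let $Y$ be a sum of at most $d$ independent $\mathsf{Geom}(a)$ variables. For $v>0$,*
$$\Pr\big[|Y|>(3\sqrt{dv}+4v)/a\big]\le2e^{-v}.$$

PROOF. Let $0\le s\le\frac12$. Since $\cosh sa-1\le s^2(\cosh a-1)$, each summand $\xi$ satisfies
$$E[e^{sa\xi}]=\frac{\cosh a-1}{\cosh a-\cosh sa}\le\frac1{1-s^2}\le e^{2s^2}.$$
Hence $\Pr[a|Y|>y]\le2\exp(2ds^2-sy)$. Take $y=3\sqrt{dv}+4v$ and $s=\min\{\frac12,\sqrt{v/(2d)}\}$. Then $2ds^2\le v$ and $sy\ge2v$. □

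## 3. A TIME-BOUNDED COUNTING MECHANISM

### 3.1. Intuition

The Binary Mechanism adds independent noise to partial sums (p-sums) over dyadic intervals. Each item lies in logarithmically many p-sums, so each p-sum receives only a small share of the privacy budget. This small share governs the tail of the error.

On the other hand, changing one item moves the vector of all counts by only 1 in the maximum norm. We therefore condition the noise to lie in a box of random radius. Enlarging the radius by 1 absorbs any change of one item, so the radius is paid for only once. We can give it almost the entire budget, and its tail is then almost that of a single Laplace variable. If the box is always large enough to contain typical tree noise, the conditioning hardly affects anything else.

### 3.2. The Box Mechanism

Fix $0<\eta\le1$ and an integer $d\ge1$. Set
$$n:=2^{d-1},\quad \epsilon_1:=\eta\epsilon/4,\quad\epsilon_2:=\epsilon-\epsilon_1,\quad a:=\epsilon_1/d,\quad R:=2\lceil22d/a\rceil,\quad\kappa:=e^{-3d}.$$
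Note that $R=O(d^2/(\eta\epsilon))$.

For $1\le i<n$, let $2^{b(i)}$ be the largest power of 2 dividing $i$, and let $p(i):=i-2^{b(i)}$. Let $\mu$ be the law of $(z_1,\dots,z_{n-1})$, where
$$z_0:=0,\qquad z_i:=z_{p(i)}+\xi_i,$$
and the $\xi_i\sim\mathsf{Geom}(a)$ are independent. This is the usual tree noise: $\xi_i$ masks the p-sum over the interval $(p(i),i]$. Lemma 2.3 with $v=4d$ and a union bound give
$$\mu\Big(\max_{i<n}|z_i|>R/2\Big)\le2^de^{-4d}\le\kappa.\tag{1}$$

Let $\nu$ be the law on pairs of integers $(r,z_n)$ with $|z_n|\le r$ whose mass is proportional to $e^{-\epsilon_2r}$.

*Definition 3.1 (Box Noise).* Box noise of depth $d$ is the pair $(r,z)$, with $z\in\mathbb Z^n$, drawn from $\nu\otimes\mu$ conditioned on the event
$$G:=\Big\{\max_{i<n}|z_i|\le R+r\Big\}.$$
The Box Mechanism adds $z_i$ to the $i$th prefix sum of its input, for $i\in[n]$.

*Differential privacy.* Changing one input item by 1 shifts the vector of prefix sums by some $\pm\mathbf 1_{\ge s}$. The next lemma therefore shows that the Box Mechanism is $\epsilon$-differentially private.

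LEMMA 3.2 (PRIVACY). *For all $y\in\mathbb Z^n$, $s\in[n]$ and $f=\pm\mathbf 1_{\ge s}$, we have $\Pr[z=y+f]\ge e^{-\epsilon}\Pr[z=y]$.*

PROOF. If $(r,y)$ is in the support, then so is $(r+1,y+f)$. Adding $f$ changes the increment $y_i-y_{p(i)}$ only when $s\in(p(i),i]$, and then by 1. Intervals with the same value of $b(i)$ are disjoint, so at most $d$ increments change. Thus the mass of $(r+1,y+f)$ is at least $e^{-\epsilon_2-ad}=e^{-\epsilon}$ times that of $(r,y)$. Sum over $r$. □

*Utility.* By construction, $|z_n|\le r$ and $|z_i|\le R+r$ for every $i$. We also need the following bounds.

LEMMA 3.3 (UTILITY). *Let $\epsilon_0:=\epsilon/(1+\eta)$.*

*(a) For $i<n$ and $v>0$, $\Pr[|z_i|>(3\sqrt{dv}+4v)/a]\le4e^{-v}$.*

*(b) $E[e^{\epsilon_0r}]\le64/\eta^2$.*

PROOF. By (1), $G$ has probability at least $\frac12$. Conditioning on $G$ therefore at most doubles the expectation of any non-negative variable. Part (a) now follows from Lemma 2.3.

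For (b), let $\gamma:=\epsilon_2-\epsilon_0\ge\eta\epsilon/4$. The identity $\sum_{r\ge0}(2r+1)x^r=(1+x)/(1-x)^2$ gives
$$E_\nu[e^{\epsilon_0r}]=\frac{1+e^{-\gamma}}{1+e^{-\epsilon_2}}\Big(\frac{1-e^{-\epsilon_2}}{1-e^{-\gamma}}\Big)^2\le2\Big(\frac{\epsilon_2}\gamma\Big)^2\le\frac{32}{\eta^2}.$$
Here we used that $(1-e^{-x})/x$ is decreasing. □

### 3.3. Implementation with Small Memory

The noise does not depend on the stream, so it could be drawn in advance. It can also be generated one coordinate at a time. We count exact real arithmetic, and draws of uniform and geometric variables, at unit cost.

View $p$ as the parent map of a tree rooted at 0, and put $b(0):=d-1$. The subtree of $i$ consists of $i,\dots,i+2^{b(i)}-1$. For fixed $r$, let $Q_b(y)$ be the probability that unconditioned noise on a subtree of size $2^b$, with top value $y$, stays in $[-R-r,R+r]$. Splitting the subtree into halves gives
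$$Q_0(y)=\mathbb I\big[|y|\le R+r\big],\qquad Q_{b+1}(y)=Q_b(y)\sum_xg_a(x)Q_b(y+x).\tag{2}$$
This table has $O(d(R+r))$ non-zero entries. To sample from $\nu$, draw $z_n\sim\mathsf{Geom}(\epsilon_2)$, and independently draw $r-|z_n|=j\ge0$ with mass proportional to $e^{-\epsilon_2j}$.

**Algorithm 1: Generating box noise**

```
repeat draw (r, z_n) from ν until Test(d-1, 0)
z_0 ← 0
for i ← 1 to n-1 do
    repeat z_i ← z_p(i) + Geom(a) until Test(b(i), z_i)
    Output z_i
Output z_n

Test(b, y):
    draw U uniformly from [0,1]
    if |y| ≤ R/2 and U ≤ 1-κ then return true       // shortcut
    compute table (2) for the current r, unless already stored
    return (U ≤ Q_b(y))
```

CLAIM 1. *Algorithm 1 samples box noise exactly, and each repeat loop makes at most 2 trials in expectation. With probability at least $1-e^{-2d}$, it computes no table and uses $O(d)$ words and $O(1)$ operations per coordinate.*

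PROOF. The argument for (1) shows that $Q_b(y)\ge1-\kappa$ when $|y|\le R/2$. Hence the test succeeds with probability exactly $Q_b(y)$.

Under Definition 3.1, the mass of $(r,z_n)$ is proportional to $\nu(r,z_n)Q_{d-1}(0)$. The subtree of $i$ is joined to the other nodes only through $p(i)$. So, given $r,z_n,z_1,\dots,z_{i-1}$, the mass of $z_i=y$ is proportional to $g_a(y-z_{p(i)})Q_{b(i)}(y)$. The loops are rejection samplers for these laws.

Let $A$ be the success probability of a trial in a given loop, conditional on the earlier values. Under $\nu\otimes\mu$, the conditional probability of $G$ is at most $A$. Hence $E[1/A\mid G]\le1/\Pr[G]\le2$.

Finally, couple the first trials with a sample from $\nu\otimes\mu$. By (1), all $n$ of them take the shortcut except with probability at most $(n+1)\kappa\le e^{-2d}$. It then suffices to store, for each $b$, the latest $z_i$ with $b(i)=b$. □

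## 4. AN UNBOUNDED COUNTING MECHANISM

Cut the stream into blocks of $B:=\lceil1/\epsilon\rceil$ items. For $d\ge1$, *epoch $d$* consists of blocks $2^{d-1},\dots,2^d-1$. It receives independent box noise $(r^{(d)},z^{(d)})$ of depth $d$.

At time $t$, let $s:=\lfloor t/B\rfloor$. If $s=0$, the mechanism $\mathcal G_\eta$ outputs 0. If block $s$ is the $i$th block of epoch $d$, it outputs
$$\mathcal G_\eta(t):=c_\sigma(sB)+\sum_{j<d}z^{(j)}_{2^{j-1}}+z^{(d)}_i.\tag{3}$$
Beyond Algorithm 1, this needs $O(1)$ words of memory.

THEOREM 4.1. *The mechanism $\mathcal G_\eta$ is unbounded and $\epsilon$-differentially private. There is a constant $C$ such that the following hold for every stream and every $\delta\le\frac13$.*

*(a) With probability at least $1-\delta$, the absolute error at every time $t\in\mathbb N$ is at most*
$$\frac1\epsilon\Big((1+\eta)u+\frac C\eta\,\ell(t)^2\Big).$$

*(b) At each time $t$, the mechanism is $(\lambda,\delta)$-useful for*
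$$\lambda=\frac1\epsilon\Big((1+\eta)u+\frac C\eta\,\ell(t)^{1.5}\sqrt{\min\{u,\ell(t)\}}\Big).$$

PROOF. The output (3) is computed from the outputs of independent Box Mechanisms, each run on the block sums of one epoch. One bit affects one block sum of one epoch, so privacy follows from Lemma 3.2.

Write $\ell:=\ell(t)$. Ignoring the unfinished block costs at most $B-1\le1/\epsilon$, which also settles the case $s=0$. Otherwise $s\le\epsilon t$ gives $d\le2\ell$. By Lemma 3.3(b) and Markov's inequality, for each $d$,
$$\Pr\Big[\sum_{j\le d}r^{(j)}>\frac{1+\eta}\epsilon\Big(u+d\ln\frac{128}{\eta^2}\Big)\Big]\le2^{-d}\delta.\tag{4}$$
The noise in (3) has absolute value at most $\sum_{j\le d}r^{(j)}+O(d^2/(\eta\epsilon))$. Since $\ln(128/\eta^2)=O(1/\eta)$, a union bound over $d$ proves (a).

Part (a) implies (b) when $u\ge\ell$, so suppose $u<\ell$. The noise has absolute value at most $\sum_{j\le d}r^{(j)}$, plus $|z_i^{(d)}|$ if $i<2^{d-1}$. Apply (4), and Lemma 3.3(a) with $v=u+\ln8$. Each fails with probability at most $\delta/2$. When both hold, the error is
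$$O\Big(\frac u\epsilon+\frac{\ell}{\eta\epsilon}\big(\sqrt{\ell u}+u\big)\Big)=O\Big(\frac{\ell^{1.5}\sqrt u}{\eta\epsilon}\Big).\qquad\square$$

*Consistency.* A counter is consistent if its output starts from 0 and increases by 0 or 1 at each step. Chan et al. [2011, Lemma 5.2] give an online rounding that makes any integer output sequence consistent. It preserves any non-decreasing error bound that holds at all times. Since $\mathcal G_\eta$ outputs integers, we obtain the following.

COROLLARY 4.2. *There is a consistent, unbounded, $\epsilon$-differentially private counter satisfying Theorem 4.1(a).*

For $\eta=1$, the error is $O(\frac1\epsilon(\ell(t)^2+\log\frac1\delta))$. The bound stated for the consistent counter of Chan et al. is $O(\frac1\epsilon(\log t)^{2.5}\log\frac1\delta)$.

## 5. LOWER BOUNDS

In this section, a mechanism may be any randomized map from $\{0,1\}^T$ to $\mathbb R^T$. The idea is that small errors allow a jump in the true count to be located. Privacy then makes all the distinguishable jump locations contribute to the tail of the error on a single stream.

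### 5.1. Locating Jumps

Fix integers $h\ge200$ and $k\ge1$, and a real number $0<\theta\le1/k$. Let $N:=4^h$. Call $z\in\mathbb R^N$ *flat* if
$$\Phi(z):=\ln\Big(\frac1N\sum_{i=1}^Ne^{\theta|z_i|}\Big)\le2^{-14}\theta^2k^2h.$$
In particular,
$$\text{if }\theta=1/k\text{ and }\|z\|_\infty\le2^{-14}kh,\text{ then }z\text{ is flat.}\tag{5}$$

LEMMA 5.1 (LIST DECODING). *There is a measurable map $\Lambda$ from $\mathbb R^N$ to subsets of $[N]$ with the following properties.*

*(a) $|\Lambda(w)|\le e^{-h/32}N$ for every $w$.*

*(b) If $z$ is flat, then at least $7N/8$ indices $\tau$ satisfy $\tau\in\Lambda(z+k\mathbf 1_{\ge\tau}+y\mathbf 1)$ for all $y\in\mathbb R$.*

PROOF. Build the complete 4-ary tree of intervals of $[N]$. Denote the children of an internal node $I$ by $I_1,\dots,I_4$, from left to right. Define
$$S_I(w):=\frac1\theta\ln\Big(\frac1{|I|}\sum_{i\in I}e^{\theta w_i}\Big),\qquad\Delta_I(w):=S_{I_3}(w)-S_{I_1}(w).$$
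Adding a constant to $w$ on $I$ adds that constant to $S_I(w)$.

Call $I$ *rough for $w$* if $|\Delta_I(w)|\ge k/2$. Mark $I_4$ if $I$ is rough for $w$, and mark $I_2$ otherwise. Let $\Lambda(w)$ consist of the leaves whose path from the root contains at most $h/8$ marked nodes. For a uniform leaf, the number of marked nodes is binomial with parameters $h$ and $\frac14$. Fact 1 gives (a).

For (b), let $w=z+k\mathbf 1_{\ge\tau}+y\mathbf 1$. Let $I\ni\tau$ be an internal node that is not rough for $z$. If $\tau\in I_2$, then $\Delta_I(w)=\Delta_I(z)+k>k/2$, and the marked child is $I_4$. If $\tau\in I_4$, then $\Delta_I(w)=\Delta_I(z)$, and the marked child is $I_2$. The children $I_1$ and $I_3$ are never marked. In every case, the child containing $\tau$ is unmarked. So $\tau\in\Lambda(w)$ whenever at most $h/8$ ancestors of $\tau$ are rough for $z$.

It remains to count the rough ancestors. Put $s_j:=\theta S_{I_j}(z)$. The AM–GM inequality gives
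$$e^{\theta S_I(z)}\ge\Big(\frac{e^{s_1}+e^{s_3}}2\cdot\frac{e^{s_2}+e^{s_4}}2\Big)^{1/2}\ge e^{(s_1+s_2+s_3+s_4)/4}\sqrt{\cosh(\theta\Delta_I(z)/2)}.$$
Since $\ln\cosh x\ge x^2/4$ on $[0,1]$, and $\theta k\le1$, we obtain
$$\theta S_I(z)-\frac14\sum_{j=1}^4\theta S_{I_j}(z)\ge\frac{\theta^2k^2}{128}\,\mathbb I[I\text{ is rough for }z].$$
Multiply by $|I|/N$ and sum over the internal nodes. The left side telescopes to $\theta S_{[N]}(z)-\frac\theta N\sum_iz_i$, which is at most $2\Phi(z)$ by Jensen's inequality. Thus a uniform leaf has on average at most $256\Phi(z)/(\theta k)^2\le h/64$ rough ancestors. Markov's inequality gives (b). □

Now let $m\ge1$ and $n:=mN$, with $kn\le T$. Encode $x\in\{0,1\}^n$ as a stream by repeating each bit $k$ times and padding with zeros. Let $c(x),Y(x)\in\mathbb R^n$ be the true counts and the mechanism's outputs at times $k,2k,\dots,nk$. Put $Z(x):=Y(x)-c(x)$. We split each vector of length $n$ into $m$ consecutive *segments* of length $N$.

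LEMMA 5.2 (PACKING). *Let the mechanism be $\epsilon'$-differentially private, let $m\le e^{N/8}/4$, and let $\alpha\in[0,\infty]$. Suppose that for every $x$, with probability at least $\frac12$, all segments of $Z(x)$ are flat and $Z(x)_n\ge-\alpha$. Then*
$$q:=\max_x\Pr[Z(x)_n\ge mk-\alpha]\ge\tfrac14\exp(-\epsilon'km+hm/64).$$

PROOF. For $\tau\in[N]^m$, obtain $x^\tau$ from $x$ by flipping bit $\tau_j$ of segment $j$, for each $j$. Let $F(x,\tau)$ be the set of $y\in\mathbb R^n$ for which $w:=y-c(x)$ satisfies

- $w_n\ge mk-\alpha$, and
- $\tau_j\in\Lambda(w^{(j)})$ for every $j$, where $w^{(j)}$ is the $j$th segment of $w$.

Draw $x$ and $\tau$ uniformly and independently. Since $\tau$ is independent of $(x,Y(x))$, Lemma 5.1(a) gives
$$\Pr[Y(x)\in F(x,\tau)]\le qe^{-hm/32}.$$
The map $(x,\tau)\mapsto(x^\tau,\tau)$ is a measure-preserving involution, and the two encoded streams differ in $km$ bits. By group privacy,
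$$\Pr[Y(x)\in F(x^\tau,\tau)]=\Pr[Y(x^\tau)\in F(x,\tau)]\le e^{\epsilon'km}\,qe^{-hm/32}.\tag{6}$$

We bound the left side from below. By Fact 1, with probability at least $\frac12-me^{-N/8}\ge\frac14$, the event in the hypothesis holds and each segment of $x$ contains at least $N/4$ ones. Fix such an outcome of $(x,Y(x))$.

In each segment, at least $N/8$ positions both carry a 1 in $x$ and satisfy Lemma 5.1(b) for that segment of $Z(x)$. With probability at least $8^{-m}$, every $\tau_j$ is such a position. In that case $w:=Y(x)-c(x^\tau)$ satisfies
$$w^{(j)}=Z(x)^{(j)}+k\mathbf 1_{\ge\tau_j}+(j-1)k\mathbf 1,\qquad w_n=Z(x)_n+mk,$$
so $Y(x)\in F(x^\tau,\tau)$. The left side of (6) is therefore at least $8^{-m}/4$. The lemma follows because $h/32-\ln8\ge h/64$. □

COROLLARY 5.3. *Let $m=1$ and $\epsilon'k\le h/128$. For any $\epsilon'$-differentially private mechanism, there is an $x$ for which $Z(x)$ is flat with probability less than $\frac12$.*

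PROOF. Otherwise, Lemma 5.2 with $\alpha=\infty$ gives $q\ge e^{h/128}/4>1$. □

For the rest of this section, $\epsilon T$ exceeds a sufficiently large constant, $\ell:=\ell(T)$, and $h:=\lfloor\ell/40\rfloor$. Thus $N=\Theta((\epsilon T)^{1/20})$.

### 5.2. Moderate Confidence

Corollary 5.3 bounds an exponential moment of the error from below. Usefulness does not control that moment, because the error is arbitrary when the mechanism fails. We use our own counter to limit the size of these failures.

THEOREM 5.4. *If an $\epsilon$-differentially private mechanism is $(\lambda,\delta)$-useful at every $t\in[T]$, then $\epsilon\lambda=\Omega(\ell^{1.5}\sqrt{\min\{u,\ell\}})$.*

PROOF. By increasing $\delta$, we may assume $u\le\ell$. Let $K\ge21$ be an odd constant, chosen below, and let $v:=Ku/20$. Let $\mathcal M'$ be the coordinate-wise median of $K$ independent runs. For $\delta\le\frac13$ we have $4\delta(1-\delta)\le\delta^{1/10}$. Hence, at each time, the absolute error of $\mathcal M'$ exceeds $\lambda$ with probability at most
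$$(4\delta(1-\delta))^{K/2}\le e^{-v}.$$

Run $\mathcal G_1$ independently, and let $X$ be its error at a fixed time $t\le T$. With $C$ as in Theorem 4.1, set
$$\rho:=(C+2)\ell^{1.5}\sqrt v/\epsilon,\qquad\theta:=v/(16\rho).$$
Since $v\le\ell^3$ for large $\epsilon T$, Theorem 4.1(b) gives $\Pr[|X|>\rho s/v]\le e^{-s}$ for all $s\ge v$. So $16\theta|X|$ is stochastically dominated by $v$ plus a standard exponential variable. It follows that $E[e^{2\theta|X|}]\le\frac87e^{v/8}$.

Let $\mathcal M''(t)$ be the point of $[\mathcal G_1(t)-\rho,\mathcal G_1(t)+\rho]$ closest to $\mathcal M'(t)$. This mechanism is $(K+1)\epsilon$-differentially private. Its error $W$ at time $t$ always satisfies $|W|\le|X|+\rho$. When $|X|\le\rho$, the interval contains the true count, so the projection does not increase the error. Thus $\Pr[|W|>\lambda]\le2e^{-v}$. By the Cauchy–Schwarz inequality,
$$E[e^{\theta|W|}]\le e^{\theta\lambda}+e^{v/16}\big(2e^{-v}\cdot\tfrac87e^{v/8}\big)^{1/2}\le e^{\theta\lambda}+2e^{-3v/8}.\tag{7}$$

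Let $k:=\lfloor h/(128(K+1)\epsilon)\rfloor$. For large $\epsilon T$ we have $k\ge1$, $\theta k\le1$ and $kN\le T$. Apply Corollary 5.3 to $\mathcal M''$. Since $\Phi\ge0$, some $x$ satisfies
$$E[\Phi(Z(x))]\ge2^{-15}\theta^2k^2h\ge c_0v/K^2,$$
where $c_0>0$ is a constant independent of $K$. On the other hand, (7) and Jensen's inequality give
$$E[\Phi(Z(x))]\le\theta\lambda+2e^{-3v/8}.$$
Choose $K$ so large that $2e^{-3v/8}\le c_0v/(2K^2)$ for all $v\ge K/20$. Then $\theta\lambda\ge c_0v/(2K^2)$, so $\lambda\ge8c_0\rho/K^2$. □

### 5.3. High Confidence

We first show that a small typical error forces a heavier tail.

LEMMA 5.5 (TRADE-OFF). *Let $\ell\le\epsilon\alpha\le\epsilon\lambda\le3(\epsilon T)^{0.9}$. Consider an $\epsilon$-differentially private mechanism for streams of some length $T'\in[T/2,T]$ that is $(\lambda,\delta)$-useful at every time. Suppose that, for every stream and every set of at most $\epsilon T$ times, with probability at least $\frac12$ the absolute error is at most $\alpha$ at all of these times. Then*
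$$u\le\epsilon\lambda+3\epsilon\alpha-2^{-21}h^2\lambda/\alpha.$$

PROOF. Set
$$k:=\lceil2^{14}\alpha/h\rceil,\qquad\theta:=1/k,\qquad m:=\lfloor(\lambda+\alpha)/k\rfloor+1.$$
Then $1/\epsilon\le k\le2^{15}\alpha/h\le\alpha$, and $\lambda+\alpha<mk\le\lambda+2\alpha$. For large $\epsilon T$ we have $kmN\le3\lambda N\le T/2$. This also gives $mN\le\epsilon T\le e^{N/8}/4$.

By (5), the hypothesis of Lemma 5.2 holds. Since $mk-\alpha>\lambda$, that lemma yields
$$\delta\ge\tfrac14\exp\big(-\epsilon(\lambda+2\alpha)+hm/64\big).$$
Take logarithms, and use $m\ge\lambda/k\ge2^{-15}h\lambda/\alpha$ and $\ln4\le\epsilon\alpha$. □

Conversely, an error bound close to $u/\epsilon$ forces the typical error to be small. The two constraints together give the term $\ell\sqrt u$.

THEOREM 5.6. *Let $\ell^{1.5}\le u\le(\epsilon T)^{0.9}$. If an $\epsilon$-differentially private mechanism $\mathcal M$ is $(\lambda,\delta)$-useful at every $t\in[T]$, then $\epsilon\lambda>u+2^{-13}h\sqrt u$.*

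PROOF. Let $D:=2^{-13}h\sqrt u$. If the claim fails, we may increase $\lambda$ so that $\epsilon\lambda=u+D$. Put
$$s:=\lfloor(u-\ln(4\epsilon T))/\epsilon\rfloor,\qquad\alpha:=\lambda-s.$$
For large $\epsilon T$, we have $0\le2s\le T/2$ and
$$\ell\le D\le\epsilon\alpha\le D+\ln(4\epsilon T)+1\le2D.$$

Define $\mathcal M^\circ$ on streams of length $T-2s$ as follows. Prepend $1^s0^s$, run $\mathcal M$, and subtract $s$ from each output after this prefix. This mechanism inherits the privacy and usefulness of $\mathcal M$.

Replacing the prefix by $0^{2s}$ changes $s$ bits and lowers every later count by $s$. An output with error above $\alpha$ then has error above $\lambda$. By group privacy, at any fixed time the error of $\mathcal M^\circ$ exceeds $\alpha$ with probability at most $e^{\epsilon s}\delta\le1/(4\epsilon T)$. The prefix $1^{2s}$ gives the same bound for errors below $-\alpha$.

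By a union bound, Lemma 5.5 applies to $\mathcal M^\circ$. It gives
$$u\le u+7D-2^{-22}h^2u/D.$$
Since $D^2=2^{-26}h^2u$, the right side equals $u-9D$. This is a contradiction. □

COROLLARY 5.7. *Let $(\epsilon T)^{-1/3}\le\eta\le1$ and $u=(\epsilon T)^{0.9}$. Suppose an $\epsilon$-differentially private mechanism is $((1+\eta)u/\epsilon,\,e^{-u})$-useful at every $t\in[T]$. Then on some stream, its maximum absolute error exceeds $\alpha:=2^{-23}h^2/(\eta\epsilon)$ with probability more than $\frac12$.*

PROOF. For large $\epsilon T$, we have $\ell\le\epsilon\alpha\le\eta u/3$. If the conclusion failed, Lemma 5.5 would give $u\le(1+\eta)u+\eta u-4\eta u<u$. □

### 5.4. Proof of the Main Theorem

*Upper bounds.* Apply Theorem 4.1 with $\eta:=\min\{1,\ell/\sqrt u\}$. Then $\eta u\le\ell\sqrt u$, and $\ell^2/\eta=\ell\sqrt u$ whenever $\eta<1$. This gives both displayed upper bounds. For $u>(\epsilon T)^{0.9}$, the resulting error is $O(u/\epsilon)$, while always outputting 0 has error at most $T$.

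*Lower bound on $\lambda^*$.* Let $u\le(\epsilon T)^{0.9}$ and $P:=\ell^{1.5}\sqrt{\min\{u,\ell\}}$. Theorem 5.4 gives $\epsilon\lambda^*\ge cP$ for a constant $0<c\le1$. If $u\le c\ell^2/2$, then $u\le cP/2$ and $\ell\sqrt u\le P$. Hence
$$\epsilon\lambda^*\ge u+\tfrac c4(P+\ell\sqrt u).$$
Otherwise $u\ge\ell^{1.5}$ and $P=O(\ell\sqrt u)$, so Theorem 5.6 gives the claim.

*Lower bound on $\lambda^*_\infty$.* For $\ell\le u\le(\epsilon T)^{0.9}$, use $\lambda_\infty^*\ge\lambda^*$. For $u<\ell$, apply Corollary 5.3 and (5) with $k=\lfloor h/(128\epsilon)\rfloor$. They give $\epsilon\lambda^*_\infty\ge2^{-14}\epsilon kh=\Omega(\ell^2)$, which is $u+\Omega(\ell^2+\ell\sqrt u)$ in this range.

*The remaining range.* Let $u>(\epsilon T)^{0.9}$, and suppose a mechanism is $(\lambda,\delta)$-useful at time $T$ with $\lambda<T/2$. Compare the zero stream with a stream containing $j:=\lfloor2\lambda\rfloor+1\le T$ ones. No output at time $T$ is within $\lambda$ of both counts. Group privacy gives $1-\delta\le e^{\epsilon j}\delta$, and hence $\lambda=\Omega(u/\epsilon)$. □

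## 6. CONCLUSION AND OPEN PROBLEMS

We have determined how the error of a purely private counter depends jointly on time, privacy and confidence. Once $\log\frac1\delta$ is much larger than $\log^2T$, releasing all $T$ counts costs asymptotically the same as releasing one. In the range of Theorem 1.1, the difference is of order $\frac1\epsilon\log(\epsilon T)\sqrt{\log(1/\delta)}$.

The constant in this second-order term remains open, as does its form when $\log\frac1\delta$ approaches $\epsilon T$. It would also be useful to achieve our bounds with logarithmic memory in the worst case. Finally, the state of our counter contains the exact count, and we do not know whether a pan-private counter can match its error.
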